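# One Sibling per Pass: A Short Proof of the PRAXIS Runtime Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRAXIS algorithm of Heile et al. (2026a) approximates the Rashomon set $\mathcal R$ of decision trees of depth at most $d$ on $k$ binary features. Its main guarantee bounds the runtime by that of $O(|\mathcal R|\,kd)$ calls to a proxy optimizer on the full dataset. The difficulty is that PRAXIS solves the same subproblem repeatedly, with growing budgets, at every level of its recursion. We prove the guarantee by one short induction on depth. The proof has no separate case for repeated solves and needs no invariant about the quality of the trees that the recursion finds. As a result, it also removes the refinement condition originally imposed on the proxy.

## 1 Introduction

A dataset can usually be fit about equally well by many different models (Breiman, 2001). Collecting these models into a *Rashomon set* lets a user choose among them by criteria that the training objective leaves out. For decision trees, this set may be tiny compared with the search space, so one wants an algorithm whose cost is governed by the size of the set.

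PRAXIS (Heile et al., 2026a) is such an algorithm. It explores a split only if a fast heuristic, the *proxy*, can complete that split within the current budget. It then alternates between the two children, re-solving one whenever progress on the other frees more budget. These repeated passes are the obstacle to a runtime bound, since even two passes per level could multiply the work by $2^d$.

We handle all passes at once. The budget of each pass is what remains after paying for one particular tree on the other side of the split. Different passes pay for different trees, so the solutions available to them extend to disjoint parts of the Rashomon set.

This paper makes three contributions.

(1) We prove the runtime theorem of Heile et al. (2026a, Theorem 3.2), for the same algorithm and with the same bound, from a single counting lemma (Lemma 3.3).

(2) We show that the theorem holds for every proxy that reports the objective of an actual tree.

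(3) As a supplement, we show that for a class of proxies including the default one, the same count bounds the runtime by the number of trees actually returned. The main proof does not use this result.

## 2 Related Work

**Decision Tree Rashomon Sets.** TreeFARMS (Xin et al., 2022) and SORTeD (Arslan et al., 2025) compute Rashomon sets exactly. Babbar et al. (2025) give the approximate method RESPLIT, along with the single-tree heuristic LicketySPLIT from which the default PRAXIS proxy is derived. ArborEnum (Heile et al., 2026b) carries proxy pruning over to continuous features and extends subgraphs in place. We analyze the original PRAXIS, which rebuilds them on every pass.

**The Original Runtime Analysis.** The closest work, and the only earlier proof of the theorem that we know, is Appendix A.1 of Heile et al. (2026a). It first introduces a single-pass variant of the algorithm and bounds the total size of its subproblems at each level by $n|\mathcal R|$. A second case, worded for LicketySPLIT, argues that the full algorithm solves a subproblem at most as many times as there are trees containing it. That case takes each child to return a tree at least as good as the proxy's. The authors derive this property separately from their refinement condition and from monotonicity in the budget (their Proposition A.1, Theorem A.3 and Corollary A.4).

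Two ideas that we use are theirs: measuring work by total subproblem size, and paying for a repeated solve with a new sibling tree. What we add is the inequality (2) below, which makes the second idea an inductive step, and a way to count the calls on the right of a split by those on the left. Together these replace the variant algorithm, the case distinction and the supporting invariants.

**Output-Sensitive Enumeration.** Charging the nodes of a backtracking search to the solutions they lead to is classical; see Read and Tarjan (1975). Byers and Waterman (1984) list near-optimal solutions of dynamic programs by a depth-first search that prunes with the cost of completing a partial solution. Our argument belongs to this tradition.

## 3 Methodology

### 3.1 Notation

The dataset $D$ has $n\ge1$ samples, each with $k\ge 1$ binary features and a binary label. A *tree* is either a leaf labeled 0 or 1, or a triple $(j,t_L,t_R)$ consisting of a feature and two trees. Samples with $x_j=1$ go left and the rest go right. As in the source, trees of different structure are distinct even when their predictions agree. Let $\mathcal T_r$ be the finite set of trees of depth at most $r$.

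Fix a leaf penalty $\gamma\ge0$, which we omit from the notation. For $S\subseteq D$, let $\mathrm{Obj}(t,S)$ be $\gamma$ times the number of leaves of $t$, plus the number of samples in $S$ that $t$ misclassifies. If feature $j$ partitions $S$ into $S_L$ and $S_R$, then

$$\mathrm{Obj}\big((j,t_L,t_R),S\big)=\mathrm{Obj}(t_L,S_L)+\mathrm{Obj}(t_R,S_R).\tag{1}$$

For a budget $b$, define

$$\mathcal R(S,r,b)=\{t\in\mathcal T_r:\mathrm{Obj}(t,S)\le b\},\qquad N(S,r,b)=|\mathcal R(S,r,b)|.$$

The Rashomon set is $\mathcal R=\mathcal R(D,d,\varepsilon_{\rm abs})$.

### 3.2 Proxy Optimizer Framework

**Definition 3.1 (Proxy).** A *proxy* is a procedure $\mathrm{Proxy}(S,r)$ that returns $\mathrm{Obj}(t,S)$ for some $t\in\mathcal T_r$. We write $\mathrm{ProxyCompute}(m,k,r)$ for its runtime on $m$ samples.

Heile et al. (2026a) also impose a *refinement condition*: on each child of the root of $t$, the proxy must do at least as well as the corresponding subtree of $t$. We do not assume this.

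PRAXIS returns a graph $G$ whose root holds some leaves and some triples $(j,G_L,G_R)$. The graph *represents* those leaves, and every tree $(j,t_L,t_R)$ such that $G_L$ represents $t_L$ and $G_R$ represents $t_R$. It stores the least objective $\mu(G)$ of a represented tree, with $\mu(G)=+\infty$ if there is none. The estimate of the Rashomon set is the set $\widehat{\mathcal R}\subseteq\mathcal R$ of represented trees with objective at most $\varepsilon_{\rm abs}$.

The procedures below restate Algorithms 1 and 3 of the source. We initialize $G_R$ so that the second procedure is defined for every proxy. This changes none of the calls.

**Algorithm 1:** PRAXIS$(S,r,b)$

```
 1  G ← empty graph;  μ(G) ← +∞
 2  add to G each leaf with objective at most b on S, updating μ(G)
 3  if r = 0 or b < 2γ: return G
 4  for each feature j:
 5      partition S into S_L, S_R;  skip j if either is empty
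 6      P_L ← Proxy(S_L, r−1);  P_R ← Proxy(S_R, r−1)
 7      skip j if P_L + P_R > b
 8      (G_L, G_R) ← Solve_Siblings(S_L, S_R, r−1, b, P_R)
 9      attach (j, G_L, G_R) to G;  μ(G) ← min{μ(G), μ(G_L) + μ(G_R)}
10  return G
```

**Algorithm 2:** Solve_Siblings$(S_L,S_R,q,b,P_R)$

```
 1  b_L ← −∞;  b_R ← −∞;  G_R ← empty graph;  next ← b − P_R
 2  while next > b_L:
 3      b_L ← next;  G_L ← PRAXIS(S_L, q, b_L)
 4      if b − μ(G_L) > b_R:
 5          b_R ← b − μ(G_L);  G_R ← PRAXIS(S_R, q, b_R)
 6          next ← b − μ(G_R)
 7  return (G_L, G_R)
```

We call a feature *explored* if it reaches line 8 of Algorithm 1.

### 3.3 Algorithm Analysis

**Cost Model.** As in the source, runtime means the time to build the graph. Subsets are stored as lists of row indices, and arithmetic and pointer operations take constant time. The constants in asymptotic hypotheses are uniform over subproblems. No caching is assumed.

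**Runtime Requirements.** We now state the main theorem. All proofs are in Appendix A.

**Theorem 3.2 (PRAXIS runtime).** *Suppose that $\mathrm{ProxyCompute}(m,k,r)\in\Theta(m\,g(k,r))$, where $g\in\Omega(1)$ is nondecreasing in $r$. Then $\mathrm{PRAXIS}(D,d,\varepsilon_{\rm abs})$ computes its estimate of $\mathcal R$ in time*

$$O\big((1+d\,|\mathcal R|)\,k\cdot\mathrm{ProxyCompute}(n,k,d)\big).$$

*In particular, if $d\ge1$ and $\mathcal R\neq\emptyset$, the time is $O\big(|\mathcal R|\,k\,d\cdot\mathrm{ProxyCompute}(n,k,d)\big)$.*

The last expression is the bound of Heile et al. (2026a). The added 1 only covers the degenerate cases in which that expression is zero.

The work done inside one call is proportional to the size of its dataset, so it suffices to add up these sizes. Let $W(S,r,b)$ be the sum of $|S'|$ over all calls $\mathrm{PRAXIS}(S',\cdot,\cdot)$ made at any depth strictly below the call $\mathrm{PRAXIS}(S,r,b)$. Repeated calls are counted with multiplicity.

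**Lemma 3.3 (Total subproblem size).** *For every proxy, $\mathrm{PRAXIS}(S,r,b)$ terminates, and*

$$W(S,r,b)\le r\,|S|\,N(S,r,b).$$

To picture the proof, arrange the trees with a given root split in a table, with rows indexed by left subtrees and columns by right subtrees. Mark the cells that are within budget. The trees that fit the budget of a left pass are the marked cells of one column, and no column is used twice. Right passes use rows in the same way. Hence all the passes on one side together account for each marked cell at most once.

**Dependence on the Output.** Theorem 3.2 is stated in terms of the true Rashomon set. Heile et al. (2026a) also describe the runtime informally as linear in the size of the estimate. We prove this under one further hypothesis.

Call a proxy *self-consistent* if its value depends only on $(S,r)$ and is always either the objective of a leaf on $S$, or equal to $\mathrm{Proxy}(S_L,r-1)+\mathrm{Proxy}(S_R,r-1)$ for some feature that splits $S$ into two nonempty parts. The default PRAXIS proxy has this form, since it returns the better of a leaf and the sum of two recursive calls to itself.

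**Theorem 3.4 (Runtime in terms of returned trees).** *For a self-consistent proxy, Theorem 3.2 holds with $\widehat{\mathcal R}$ in place of $\mathcal R$.*

## 4 Conclusion

The PRAXIS runtime bound rests on three features of the algorithm. Budgets on each side of a split strictly increase, each budget is obtained by subtracting the objective of a real sibling tree, and an explored split has a feasible completion. The bound does not depend on how good the proxy or the recursion is. It would be interesting to apply the same count to other enumeration problems with objectives that add across subproblems.

## Impact Statement

This paper is a theoretical analysis of an existing algorithm and involves no data or experiments.

## A Theoretical Results

### A.1 Proofs of Claims

This subsection contains the entire proof of the main theorem.

**Proof of Lemma 3.3.** We induct on $r$. For $r=0$ there are no recursive calls. For $r\ge1$, fix an explored feature $j$, and let $N_j$ be the number of trees in $\mathcal R(S,r,b)$ whose root splits on $j$. Let $S'$ be either side of the split, and let $S''$ be the other side.

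By lines 2 and 4 of Algorithm 2, the budgets $b_1,b_2,\dots$ of the calls on $S'$ are finite and strictly increasing. Each is $b$ minus a proxy value or a value of $\mu$ on the other side, so

$$b_i=b-\mathrm{Obj}(u_i,S'')\quad\text{for some }u_i\in\mathcal T_{r-1}.$$

The trees $u_i$ are distinct because the $b_i$ are. In particular, the number $m$ of these calls is finite. By (1), joining $u_i$ under $j$ to any $t\in\mathcal R(S',r-1,b_i)$ gives a tree counted by $N_j$, and different pairs $(t,u_i)$ give different trees. Therefore

$$\sum_{i=1}^m N(S',r-1,b_i)\le N_j.\tag{2}$$

We also have $m\le N_j$. On the left side, $b_i\ge b-P_R\ge P_L$, so every term of (2) counts at least the proxy's tree. The right side receives no more calls than the left, since each iteration of the loop makes one left call and at most one right call.

By the induction hypothesis and (2), the calls on $S'$ and their descendants contribute

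$$\sum_{i=1}^m\big(|S'|+W(S',r-1,b_i)\big)\le|S'|\big(m+(r-1)N_j\big)\le r\,|S'|\,N_j$$

to $W(S,r,b)$. Sum over both sides and all explored $j$, using $|S_L|+|S_R|=|S|$ and $\sum_jN_j\le N(S,r,b)$. $\square$

**Proof of Theorem 3.2.** Apart from recursion, a call on $S$ scores two leaves and, for each feature, partitions $S$ and runs the proxy at most once on each part. By the hypotheses on $g$, this takes time $O(k\,|S|\,g(k,d))$. Algorithm 2 adds constant work per recursive call, which we charge to that call. By Lemma 3.3, the datasets of all calls, including the root, have total size at most $n(1+d|\mathcal R|)$. The runtime is thus

$$O\big((1+d|\mathcal R|)\,k\,n\,g(k,d)\big),$$

and $n\,g(k,d)=O(\mathrm{ProxyCompute}(n,k,d))$ by assumption. $\square$

**Comments on Theorem 3.2.** Some conventions count only trees with no empty splits, or only trees whose leaves predict the majority label. Both classes are closed under joining two trees at a split with nonempty sides. The proof therefore applies unchanged to these smaller Rashomon sets, provided the proxy's trees and the algorithm's leaves obey the same convention.

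### A.2 Additional Theorems and Proofs

This subsection proves only the supplementary Theorem 3.4, and assumes a self-consistent proxy throughout. Lemmas A.1 and A.2 are versions of Proposition A.1 and Theorem A.3 of Heile et al. (2026a), which we reprove to keep the paper self-contained.

Let $H(S,r,b)$ be the set of trees represented by the output of $\mathrm{PRAXIS}(S,r,b)$, with $H(S,r,-\infty)=\emptyset$. For a given split, let $\mu_L(x)$ and $\mu_R(x)$ be the least objectives in $H(S_L,r-1,x)$ and $H(S_R,r-1,x)$. The tests in Algorithm 2 show that its final budgets $a_L,a_R$ satisfy

$$a_L\ge b-P_R,\qquad a_R\ge b-\mu_L(a_L),\qquad a_L\ge b-\mu_R(a_R).\tag{3}$$

By the last two inequalities, if a represented tree fits the budget $b$, then its subtrees fit the budgets of their own nodes. So filtering by budget at every node, as the source does when extracting trees, gives the same set $\widehat{\mathcal R}$ as filtering at the root.

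**Lemma A.1 (Monotonicity).** *If $b\le b'$, then $H(S,r,b)\subseteq H(S,r,b')$.*

*Proof.* Induct on $r$. Every leaf added and every feature explored under $b$ is also added or explored under $b'$. This settles $r=0$. For $r\ge1$, fix a feature explored under $b$, and let $a_L,a_R$ be its final budgets under $b'$. By induction, $\mu_L$ and $\mu_R$ are nonincreasing.

Under $b$, the first left budget is $b-P_R\le a_L$. If a left budget $x$ is at most $a_L$, then by (3) the next right budget, if there is one, is

$$b-\mu_L(x)\le b'-\mu_L(a_L)\le a_R.$$

Symmetrically, a right budget at most $a_R$ can only be followed by a left budget at most $a_L$. The final budgets under $b$ are therefore at most $a_L$ and $a_R$. Apply the induction hypothesis to both children. $\square$

**Lemma A.2 (Proxy values are attained).** *For every explored feature, the final graphs $G_L$ and $G_R$ represent trees of objective exactly $P_L$ and $P_R$. If $b\ge\mathrm{Proxy}(S,r)$, then $H(S,r,b)$ contains a tree of objective exactly $\mathrm{Proxy}(S,r)$.*

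*Proof.* Induct on $r$. For an explored feature, (3) gives $a_L\ge b-P_R\ge P_L$, so by induction $G_L$ represents a tree of objective $P_L$. Then $a_R\ge b-\mu_L(a_L)\ge b-P_L\ge P_R$, so $G_R$ represents a tree of objective $P_R$.

Now let $b\ge\mathrm{Proxy}(S,r)$. If the proxy value is the objective of a leaf, as it must be for $r=0$, that leaf is added. Otherwise it equals $P_L+P_R$ for a split with nonempty sides. Since $b\ge P_L+P_R\ge2\gamma$, this split is explored, and we join the two trees just found. $\square$

**Proof of Theorem 3.4.** Repeat the proof of Lemma 3.3, with $N(S,r,b)$ and $N_j$ now counting only trees in $H(S,r,b)$. Two steps need checking.

For (2), each $u_i$ can be chosen from the final graph on $S''$. This follows from Lemma A.2 when $b_i=b-P_R$ is the first left budget, and from Lemma A.1 otherwise. By Lemma A.1, every tree in $H(S',r-1,b_i)$ is also represented by the final graph on $S'$. The joined trees therefore lie in $H(S,r,b)$, and (2) holds.

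For $m\le N_j$, each left budget is at least $P_L$, so each term of (2) on the left side is positive by Lemma A.2.

We obtain $W(D,d,\varepsilon_{\rm abs})\le d\,n\,|\widehat{\mathcal R}|$, and the proof of Theorem 3.2 applies as before. $\square$
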